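# Memory in Place of Antennas: The Communication–Memory–Delay Trade-Off of AirFL with Stale Channel Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated learning (AirFL), error-feedback memory compensates for what channel inversion fails to deliver. Updating the memory requires the channel to be known only after transmission. We therefore ask whether memory can replace channel inversion altogether, and how large and how long the memory must be. We consider $K$ devices that learn the fading only when it is completely stale. Each stores $\mu$ times the size of a model update, and a server with $N$ antennas must obtain every aggregate within $W$ further rounds. At high signal-to-noise ratio (SNR), we show that the optimal number of channel uses per entry is, within a factor of 13,

$$1+\frac{2}{N}\Big(\min\{K,1/\mu\}+rK^{1/r}\Big),\qquad r=\min\{W+1,\lfloor\log_2K\rfloor\}.$$

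Hence a bounded cost requires on the order of $K$ antennas without memory, $\sqrt K$ with a one-round memory, and $\log K$ with a long-term memory. The scheme iterates the repair step of a regenerating code. The converse holds for all codes, even with output feedback.

## I. Introduction

AirFL uses the superposition of wireless signals to add model updates [1], [2]. Since each device sees its own fading, the signals add correctly only if they are aligned. Alignment is usually obtained by channel inversion, which needs current channel state information (CSI) at the devices.

Inversion is truncated in deep fades. Amiri and Gündüz [3] resend the lost entries from a one-round memory. Wen, Xing, and Simeone [4] proposed AirFL-Mem, which keeps them in a long-term memory, and compared no memory, short-term memory, and long-term memory through upper bounds on convergence. Their memory update needs only to know afterwards what the channel did. This suggests dropping current CSI and leaving the whole task of alignment to the memory. This paper determines what the size and the duration of the memory are then worth.

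The closest work we know is by Wang, Huang, and Lin [5]. For a finite-field erasure channel, on which unerased inputs are already aligned, they compute sums at rate $\Omega(1/\log K)$ with delayed state feedback, against $\Theta(1/K)$ for their scheme without feedback. Maddah-Ali and Tse [6] discovered the value of completely stale CSI in broadcast channels. Without CSI at the devices, AirFL has relied on large arrays [7], or on unbiased non-coherent estimates whose variance persists at high SNR [8]. Degrees of freedom of computation over known channels are studied in [9], [10].

Our scheme builds on the asymptotic alignment method for repairing storage codes of Cadambe et al. [11]. Our converse uses a collision estimate related to the aligned image sets of [12] and to Kaufman's proof of the projection theorem [13]. Its main inequality can be read as a multi-round version of the repair cut-set bound [14].

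Our contributions are as follows:

- We introduce a memory update that turns an aggregation task into a shorter task of the same form. It can therefore be repeated, and every repetition uses all $N$ antennas.
- We prove lower bounds in terms of delay and memory size for arbitrary codes. They match the scheme within a universal factor for all $K$, $N$, $W$, and $\mu$.

Sec. II gives the model, and Sec. III describes the scheme. Sec. IV states the bounds, which are optimized in Sec. V and evaluated in Sec. VI. Sec. VII concludes.

## II. System Model and Preliminaries

### A. Learning Protocol

In each round $t=1,\dots,T$ of federated averaging (FedAvg), device $k\in[K]$, with $K\ge2$, produces a quantized model difference $\Delta_k^{(t)}\in\{0,\dots,q-1\}^d$. Its size is $b=d\ln q$ nats. The server must output $\sum_k\Delta_k^{(t)}$ by the end of round $t+W$, where $W\ge0$ is an integer. Communication lasts $T+W$ rounds.

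Error probabilities refer to independent uniform updates. The proposed scheme has the same guarantee for every value of the updates.

### B. Communication Model

Each round has $n$ channel uses. In use $s$ of round $t$, the server receives

$$Y_{t,s}=\mathbf H_{t,s}X_{t,s}+v_{t,s}\in\mathbb C^N, \tag{1}$$

where $X_{t,s}\in\mathbb C^K$ collects the inputs of the single-antenna devices. All entries of $\mathbf H_{t,s}$ and $v_{t,s}$ are i.i.d. $\mathcal{CN}(0,1)$. The input $x_k^{(t)}\in\mathbb C^n$ of device $k$ satisfies $\mathbb E\|x_k^{(t)}\|^2\le nP$. Fixed path losses only rescale the powers and do not affect the results.

The server observes $O_t=(\mathbf H_t,Y_t)$ and broadcasts it at the end of the round. Write $O^t=(O_0,\dots,O_t)$, where $O_0$ contains any randomness used by the protocol. Apart from this public history, a device keeps only a memory variable in a finite set $\mathcal M$. For arbitrary maps $\phi_{k,t}$ and $\psi_{k,t}$,

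$$x_k^{(t)}=\phi_{k,t}\big(\Delta_k^{(t)},m_k^{(t-1)},O^{t-1}\big),\qquad m_k^{(t)}=\psi_{k,t}\big(\Delta_k^{(t)},m_k^{(t-1)},O^{t}\big), \tag{2}$$

with $m_k^{(0)}$ constant.

**Definition 2.1.** A cost $c$ is *achievable* with delay $W$ and memory $\mu\in[0,\infty]$ if, for every $T$, there are protocols indexed by $P\to\infty$ whose error probability tends to zero and which satisfy

$$\limsup \frac{n\ln P}{b}\le c,\qquad \limsup\frac{\ln|\mathcal M|}{b}\le\mu .$$

The parameters $n,d,q,\mathcal M$ may depend on $P$. The infimum of the achievable costs is denoted by $c^*$.

Thus $c$ counts channel uses per complex entry carrying $\ln P$ nats. Channel inversion with current CSI has cost 1. The memory vector of AirFL-Mem has as many entries as the model, which corresponds to $\mu=1$.

## III. AirFL with Repair Memory (AirFL-Rep)

### A. Motivation

Suppose that all devices send each entry $\ell$ times without precoding. The server gets $\ell N$ random linear combinations of the $K$ values. If $\ell N<K$, these almost surely do not determine the sum.

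The combinations can, however, be viewed as parity checks of a storage code. The sum is a lost node of this code, and the devices are the surviving nodes. The repair method of [11] suggests that each device then needs to supply only a fraction $1/(1+\ell N)$ of its data. The device can compute this fraction once the fading is revealed, and store it.

Sending the stored symbols separately in the next round gives a total cost of about $\ell+K/(\ell N^2)$, which can be as low as $2\sqrt K/N$. To do better, we arrange that the server needs only entrywise linear combinations of the stored symbols. The same step can then be applied to the memory itself.

### B. AirFL-Rep

An *entry of order $M$* is a vector $u\in\mathbb C^K$ together with a fixed matrix $A\in\mathbb C^{M\times K}$. Device $k$ holds coordinate $k$ of $u$, and the server wants $Au$. Initially $M=1$ and $A=(1,\dots,1)$.

Take $D$ entries $u(1),\dots,u(D)$ with the same matrix $A$, and send each of them $\ell$ times. Ignoring noise for now, the server obtains $H_iu(i)$, where the matrices $H_i\in\mathbb C^{\ell N\times K}$ are independent and Gaussian.

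Let $\mathcal P_L$ be the space of polynomials of total degree at most $L$ on $\mathbb C^{\ell N\times K}$, and set

$$M'=M+\ell N,\qquad D=\Big\lfloor \frac{M'}{M}\dim\mathcal P_L\Big\rfloor,\qquad D'=\dim\mathcal P_{L+1}. \tag{3}$$

Fix interpolation nodes $B_1,\dots,B_{D'}$ for $\mathcal P_{L+1}$, with Lagrange basis $\mathcal L_1,\dots,\mathcal L_{D'}$. For fixed matrices $\Gamma_i\in\mathbb C^{\ell N\times M}$, the memory update is

$$u'(j)=\sum_{i=1}^{D}\mathcal L_j(H_i+\Gamma_iA)\,u(i),\qquad A'_j=\begin{pmatrix}A\\ B_j\end{pmatrix},\qquad j\in[D']. \tag{4}$$

The weights in (4) are scalars, so each device computes its own coordinate from its own data and the stale CSI. The new entries have order $M'$, and their matrices do not depend on the channel.

**Lemma 3.1 (Memory update).** The matrices $\Gamma_i$ can be chosen so that, almost surely, $(Au(i))_{i\le D}$ is a linear function of $(H_iu(i))_{i\le D}$ and $(A_j'u'(j))_{j\le D'}$, with coefficients known to the server. Moreover, $D'/D\to M/M'$ as $L\to\infty$.

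*Proof:* See Appendix A. ∎

AirFL-Rep pipelines $r-1$ such steps and one final transmission.

> **Algorithm 1: AirFL-Rep**
>
> **Input:** positive integers $\ell_1,\dots,\ell_{r-1}$, and $\ell_r=\lceil K/N\rceil$.
>
> In round $t$, run stages $p=1,\dots,r$ on disjoint channel uses.
>
> **On devices:**
> 1. The entries of stage 1 are the new update. The entries of stage $p>1$ are those stored by stage $p-1$ in the previous round.
> 2. Transmit each entry of stage $p$ a total of $\ell_p$ times.
> 3. After the feedback, apply (4) in each stage $p<r$. Store only the results.
>
> **On the server:**
>
> 4. Recover the entries of stage $r$ by inverting their $\ell_rN\times K$ channel matrices.
> 5. Apply Lemma 3.1 backwards through stages $r-1,\dots,1$ to obtain the aggregate of round $t-r+1$.

## IV. Analysis of the Trade-Off

### A. Achievable Cost

**Theorem 4.1.** Let $1\le r\le W+1$, and put $M_0=1$ and $M_p=M_{p-1}+N\ell_p$. If $r=1$ or $\sum_{p=1}^{r-1}1/M_p<\mu$, then

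$$c^*\le\sum_{p=1}^{r}\frac{\ell_p}{M_{p-1}}. \tag{5}$$

*Proof:* See Appendix B. ∎

With probability tending to one, AirFL-Rep therefore reproduces quantized FedAvg with ideal communication and a fixed delay of $r-1$ rounds. For one local step, such a delay affects only the $O(1/T)$ term of the non-convex convergence rate [15].

### B. Converse Bound

**Theorem 4.2.** We have $c^*\ge1$ and, for every integer $a\ge1$,

$$Nc^*\ge a\big[\ln K-(W+1)\ln a\big], \tag{6}$$

$$Nc^*\ge\sum_{j=1}^K\big(1-\min\{W,j\mu\}\big)^+. \tag{7}$$

*Proof:* See Appendices C and D. ∎

The proof shows that the server learns about the sum only through signal components that it can eventually attribute to individual devices. A short delay or a small memory forces these components to be large, and all of them must pass through the same $N$ antennas.

**Remark 4.1 (Short-term memory without a deadline).** Suppose that decoding may be postponed indefinitely, but a device uses only its last $W+1$ updates and the public history. The mechanism of [3] corresponds to $W=1$. If $W+1\le\log_2K$, the cost is still at least $K^{1/(W+1)}/(3N)$, as shown in Appendix E. AirFL-Rep obeys this restriction, so for fixed $W$ and $N$ the optimal cost is again $\Theta(K^{1/(W+1)})$.

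## V. An Order-Optimal Memory Design

More repetitions in one stage consume channel uses, but shrink both the memory and all later stages. Letting $\ell_p$ grow geometrically balances these effects.

**Theorem 5.1.** Let $r=\min\{W+1,\lfloor\log_2K\rfloor\}$ and $\Phi=\min\{K,1/\mu\}+rK^{1/r}$. For all $K\ge2$, $N\ge1$, $W\ge0$, and $\mu\in[0,\infty]$,

$$\max\Big\{1,\frac{\Phi}{6N}\Big\}\le c^*\le1+\frac{2\Phi}{N}. \tag{8}$$

*Proof:* See Appendix E. ∎

The two sides of (8) differ by a factor of at most 13.

**Corollary 5.1.** As $K\to\infty$, the cost stays bounded if and only if $N=\Omega(\Phi)$. It tends to 1, the cost with current CSI, if $N/\Phi\to\infty$. With $\mu=1$, the required number of antennas is of order

- $K$ for $W=0$;
- $\sqrt K$ for $W=1$;
- $\log K$ for $W\ge\log_2K$.

Thus the duration of the memory sets the exponent of $K$, while its size can be small. Increasing $\mu$ beyond $1/(rK^{1/r})$ gains at most a constant factor.

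## VI. Numerical Illustration

The table evaluates Theorems 4.1 and 4.2 for $K=1024$ and $N=16$. The entries are values of the formulas, rounded conservatively, and not simulation results.

| Delay $W$ | $(\ell_1,\dots,\ell_r)$ | Memory $\mu$ | Achievable cost | Lower bound |
|---|---|---|---|---|
| 0 | (64) | 0 | 64 | 64 |
| 1 | (2, 64) | 0.031 | 3.94 | 1.47 |
| 2 | (1, 7, 64) | 0.067 | 1.91 | 1 |
| 3 | (1, 3, 12, 64) | 0.079 | 1.62 | 1 |

## VII. Conclusions

We have characterized, within a constant factor, how memory size, delay, and receive antennas substitute for current CSI in over-the-air aggregation. In this setting, the separation between no memory, short-term memory, and long-term memory holds for all codes.

The results are high-SNR limits for accurate aggregation. They do not exclude learning from coarse aggregates, as in [8]. Channel estimation and feedback are not charged, and AirFL-Rep needs very long blocks, like other asymptotic alignment schemes. The exact constant in (8) and the trade-off at practical block lengths remain open.

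## Appendix

### A. Proof of Lemma 3.1

Put $\tilde H_i=H_i+\Gamma_iA$ and $z_i=Au(i)$. For $g\in\mathcal P_L$, the matrix polynomial $B\mapsto g(B)\binom AB$ has degree at most $L+1$. It therefore equals $\sum_j\mathcal L_j(B)g(B_j)A'_j$. Evaluating at $\tilde H_i$, multiplying by $u(i)$, and summing gives

$$\sum_jg(B_j)A_j'u'(j)=\sum_ig(\tilde H_i)\left[\binom{I}{\Gamma_i}z_i+\binom{0}{H_iu(i)}\right].$$

From the given data the server can thus compute

$$\sum_{i=1}^Dg(\tilde H_i)F_iz_i\quad\text{for all }g\in\mathcal P_L,\qquad F_i=\binom I{\Gamma_i}. \tag{9}$$

It remains to make (9) injective in $(z_i)$.

First allow arbitrary $F_i\in\mathbb C^{M'\times M}$. Take as its columns the standard basis vectors with indices $(i-1)M+1,\dots,iM$, reduced modulo $M'$. Then (9) splits into $M'$ scalar systems. Each involves at most $\lceil DM/M'\rceil\le\dim\mathcal P_L$ unknowns, belonging to distinct indices $i$. Evaluations on $\mathcal P_L$ at that many generic points are linearly independent. Hence (9) is injective for some choice of $(\tilde H_i)$.

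Injectivity is an open condition, so we may perturb the $F_i$ until their top $M\times M$ blocks are invertible. Multiplying each $F_i$ on the right by the inverse of its top block preserves injectivity and gives it the form $\binom I{\Gamma_i}$.

Fix these $\Gamma_i$. Some maximal minor of (9) is now a nonzero polynomial in $(\tilde H_i)$. These matrices have a joint density, so the minor is almost surely nonzero.

Finally, $\dim\mathcal P_L=\binom{L+\ell NK}{\ell NK}$, which gives $D'/D\to M/M'$. ∎

### B. Proof of Theorem 4.1

Fix $L$, and let $D_p,D_p'$ be the sizes (3) for stage $p<r$. They do not depend on the matrix $A$. Pack the normalized update $\Delta_k^{(t)}/q$ into $D_0=\prod_{p=1}^{r-1}D_p$ complex entries, so that $d=2D_0$.

Blocks with the same input matrix produce the same list of output matrices. By induction, the entries reaching stage $p$ fall into classes of size $D_p\cdots D_{r-1}$ with a common matrix. They can therefore be split into blocks as required.

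The number of entries in stage $p$ is $D_0f_p$, where

$$f_p=\prod_{1\le i<p}\frac{D_i'}{D_i}\longrightarrow\frac1{M_{p-1}}\qquad(L\to\infty).$$

A round uses $n=D_0\sum_p\ell_pf_p$ channel uses, and each device stores $D_0\sum_{p=2}^rf_p$ entries. Without noise, decoding is almost surely exact, by Lemma 3.1 and $\ell_rN\ge K$.

To meet the constraints, clip each stored entry to modulus $\ln P$, and round its real and imaginary parts toward zero to multiples of $P^{-1/2}$. An entry then occupies $(1+o(1))\ln P$ nats. Transmit all entries with gain $\sqrt P/\ln P$, which satisfies the power constraint for large $P$.

The scheme uses finitely many linear maps. Their norms are almost surely finite, with laws that depend neither on $P$ nor on the data. On the event that all these norms are below a given constant, clipping is inactive for large $P$. On the same event, the output error is at most a constant times $P^{-1/2}\ln P\,(1+\|v\|)$, where $v$ collects the channel noise. The probability of this event can be made arbitrarily close to one.

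Choose $q=\lfloor\sqrt P/\ln^2P\rfloor$. The output error is then $o(1/q)$ in probability, uniformly in the data, so rounding recovers the integer sums with probability tending to one. Since $b=(1+o(1))D_0\ln P$, the cost is $\sum_p\ell_pf_p$ and the memory is $\sum_{p\ge2}f_p$. Letting $L\to\infty$ completes the proof. ∎

### C. A Lemma for One Round

We write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy, and set

$$\Lambda=\ln(1+KP),\qquad \varepsilon=4\ln(2\Lambda+10)+N\big(3+\ln(1+K)\big).$$

The next lemma constructs a blurred copy of the inputs. A receiver with side information $\Omega$ learns almost nothing new from the copy. Yet the copy contains almost everything that the output says about $\Omega$.

**Lemma C.1.** Let $X=(X_s)_{s\le n}$ satisfy $\mathbb E\|X\|^2\le nKP$ and take finitely many values given $\Omega$. Suppose that $(X,\Omega)$ is independent of the fading and noise of the round, and let $R=(\mathbf H,Y)$ be the observation in (1). There is a function $J=J(X,\Omega)\in\mathbb N_0^n$ such that

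$$G=(J,Z),\qquad Z_s=X_s+e^{J_s/2}\xi_s,$$

with fresh independent $\xi_s\sim\mathcal{CN}(0,I_K)$, satisfies

$$\mathsf H(J)\le n\varepsilon,\qquad I(X;G\mid R,\Omega)+I(\Omega;R\mid G)\le n\varepsilon. \tag{10}$$

*Proof:* Let $\varrho$ be the law of $X$ given $\Omega$. For $\mathbf j\in\mathbb N_0^n$, put $|\mathbf j|=\sum_sj_s$ and

$$\mathcal B_{\mathbf j}(x)=\{x':\|x_s-x'_s\|^2\le e^{j_s}\ \text{for all }s\},\qquad \alpha(\mathbf j)=\prod_s\frac1{(j_s+1)(j_s+2)}.$$

The weights $\alpha$ sum to one. Let $J$ be the first maximizer, in a fixed enumeration, of $e^{-N|\mathbf j|}\varrho(\mathcal B_{\mathbf j}(X))/\alpha(\mathbf j)$. A maximizer exists because this ratio tends to zero as $|\mathbf j|\to\infty$. Define

$$\beta=-\mathbb E\ln\varrho(\mathcal B_J(X)),\qquad \gamma=-\mathbb E\ln\alpha(J).$$

*Information in the output.* Let $p_{\mathbf H}$ be the density of $Y$ given $(\mathbf H,\Omega)$. We use $\mathbb Ee^{-|\zeta|^2}=1/(1+\sigma^2)$ for $\zeta\sim\mathcal{CN}(0,\sigma^2)$. Conditionally on $\Omega$ and $X=x$,

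$$\begin{aligned}\mathbb E\big[\pi^{nN}p_{\mathbf H}(Y)\big]&=\sum_{x'}\varrho(x')\prod_s\big(2+\|x_s-x_s'\|^2\big)^{-N}\\&\le e^{nN}\sum_{\mathbf j}e^{-N|\mathbf j|}\varrho(\mathcal B_{\mathbf j}(x))\le e^{nN}\,\frac{e^{-N|J|}\varrho(\mathcal B_J(x))}{\alpha(J)}.\end{aligned}$$

For the first inequality, assign to $x'$ the coordinatewise smallest $\mathbf j$ with $x'\in\mathcal B_{\mathbf j}(x)$. It satisfies $2+\|x_s-x'_s\|^2\ge e^{j_s-1}$. Jensen's inequality now gives

$$nN\Lambda\ge I(X;R\mid\Omega)\ge N\mathbb E|J|+\beta-\gamma-2nN. \tag{11}$$

Pointwise, $-\ln\alpha(J)\le|J|/2+2n$. Using this before taking expectations shows that all terms in (11) are finite, and that $\mathbb E|J|\le2n(\Lambda+4)$. By concavity,

$$\mathsf H(J)\le\gamma\le2n\ln(2\Lambda+10). \tag{12}$$

*Information in the copy.* Let $Q_{\mathbf j,x}=\bigotimes_s\mathcal{CN}(x_s,e^{j_s}I_K)$. Bound the mutual information by the average divergence from the reference law $\alpha(\mathbf j)\sum_{x'}\varrho(x')Q_{\mathbf j,x'}$. Keep only the terms with $x'\in\mathcal B_J(x)$. For these, the divergence of $Q_{J,x}$ from $Q_{J,x'}$ is $\sum_se^{-J_s}\|x_s-x_s'\|^2\le n$. Convexity of divergence gives

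$$I(X;G\mid\Omega)\le\gamma+\beta+n. \tag{13}$$

*Information beyond the copy.* Given $J$, each coordinate of $Y_s-\mathbf H_sZ_s$ has variance $1+Ke^{J_s}$. Therefore

$$I(X,\Omega;R\mid G)\le N\mathbb E|J|+nN\ln(1+K). \tag{14}$$

By the chain rule, the sum in (10) equals

$$I(X;G\mid\Omega)+I(X,\Omega;R\mid G)-I(X;R\mid\Omega).$$

By (11)–(14), this is at most $2\gamma+n+2nN+nN\ln(1+K)\le n\varepsilon$. ∎

### D. Proof of Theorem 4.2

Fix $T$ and protocols achieving a finite cost $c$. As $P\to\infty$, we have $b\to\infty$ and $n\varepsilon=o(b)$.

Let $w_k$ collect all updates of device $k$. Write $w=(w_1,\dots,w_K)$, $w_{>j}=(w_{j+1},\dots,w_K)$, and $O=O^{T+W}$. Let $S^t$ collect the aggregates modulo $q$ of the first $\min\{t,T\}$ rounds, and let $S=S^T$. Fano's inequality gives $\mathsf H(S^t\mid O^{t+W})=o(b)$ for $t\le T$.

Since $(S,w_{>1})$ determines $w_1$,

$$Tb-o(b)\le I(w_1;O\mid w_{>1})\le(T+W)\,n\ln(1+NP).$$

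Letting $P\to\infty$ and then $T\to\infty$ gives $c\ge1$.

**Step 1: Nested observers.** We construct auxiliary variables $G_{t,j}$, with $t$ increasing and, within each round, $j$ decreasing from $K$ to 1. They play no part in the protocol. Define

$$V_{t,j}=\big(w_{>j},\,O^t,\,(G_{t',l})_{1\le t'\le t,\ l\ge j}\big),\qquad \Omega_{t,j}=\big(S,\,V_{t-1,j},\,G_{t,>j}\big).$$

The variable $G_{t,j}=(J_{t,j},Z_{t,j})$ is obtained by applying Lemma C.1 to $(X_t,\Omega_{t,j})$. The lemma applies because this pair is independent of the fading and noise of round $t$, and because $X_t$ is a function of $(w,O^{t-1})$.

Put $\nu_t(j)=I(S;V_{t,j})$. For $i\le j$, the view $V_{t,i}$ contains $V_{t,j}$, so $\nu_t(j)$ is nonincreasing in $j$. Also $\nu_0(j)=0$ and $\nu_{T+W}(j)=Tb-o(b)$. We claim that

$$\max\{(t-W)^+,\ \min\{t,T\}-j\mu\}\,b-o(b)\le\nu_t(j)\le\min\{t,T\}\,b+o(b). \tag{15}$$

For the upper bound, consider the tuple consisting of all updates up to round $t$, $w_{>j}$, $O^t$, and all the noises $\xi$. It is independent of the later aggregates, which are masked by the later updates of device 1. Together with the variables $J$, whose total entropy is $o(b)$, it determines $V_{t,j}$.

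The first lower bound is Fano's inequality. For the second, let $F$ consist of the updates of devices $1,\dots,j$, the fading, and the noise, all after round $t$. It is independent of $(S^t,O^t,w_{>j})$. By (2), the variables $F,O^t,w_{>j},m_1^{(t)},\dots,m_j^{(t)}$ determine $O$. Hence $\mathsf H(S^t\mid O^t,w_{>j})\le j\ln|\mathcal M|+o(b)$, which proves (15).

**Step 2: The copies add little at the end.** Let $G_{\ge j}$ collect all $G_{t,l}$ with $l\ge j$. Expand $I(w;G_{\ge j}\mid O,S,w_{>j})$ by the chain rule, in the order of construction. The conditioning in the term for $G_{t,l}$ includes $(O_t,\Omega_{t,l})$. Given $(X_t,\Omega_{t,l})$, the variable $G_{t,l}$ is independent of $w$, $O$, and the earlier copies. That term is therefore at most $I(X_t;G_{t,l}\mid O_t,\Omega_{t,l})\le n\varepsilon$.

Since $\mathsf H(S\mid O)=o(b)$, it follows for $k\le j$ that

$$I(w_k;O,G_{\ge j}\mid w_{>j})\le I(w_k;O\mid w_{>j})+o(b). \tag{16}$$

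**Step 3: Progress on the sum reveals individual data.** Fix $i\le j$. By (10),

$$I(S;O_t\mid V_{t-1,j},G_{t,\ge j})\le I(\Omega_{t,j};O_t\mid G_{t,j})=o(b).$$

Dropping $O_t$ from $V_{t,j}$ and then enlarging $V_{t-1,j}$ to $V_{t-1,i}$, we obtain

$$\nu_t(j)\le\nu_{t-1}(i)+\sum_{l\ge j}I(w;G_{t,l}\mid V_{t-1,i},G_{t,>l})+o(b). \tag{17}$$

Consider one term of the sum. Write $J=J_{t,l}$, and let $Z^k\in\mathbb C^n$ be the part of $Z_{t,l}$ belonging to device $k$. Set $C_i=(J,V_{t-1,i},G_{t,>l})$, and define $C_j$ likewise. The blurring noises are independent across devices and independent of $(w,C_i)$. The term is thus at most

$$\mathsf H(J)+\sum_{k=1}^K\Big[\mathsf h(Z^k\mid C_i)-\mathsf h(Z^k\mid x_k^{(t)},J)\Big].$$

Recall that $x_k^{(t)}$ is a function of $(w_k,O^{t-1})$. For $k>i$ it is determined by $C_i$, and the bracket vanishes. For $k\le i$, replacing $C_i$ by $C_j$ can only increase the bracket, and turns it into

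$$I(w_k;Z^k\mid C_j)\le I(w_k;G_{t,l}\mid V_{t-1,j},G_{t,>l}).$$

As $t$ and $l$ vary, the right-hand sides are distinct terms in the chain-rule expansion of the left side of (16). Summing (17) over $t$ therefore gives

$$\sum_{k\le i}I(w_k;O\mid w_{>j})\ge Tb-\sum_{t=1}^{T+W}\big[\nu_t(i)-\nu_t(j)\big]-o(b). \tag{18}$$

**Step 4: Averaging.** Carry out Steps 1–3 for every ordering of the devices, and let $\langle\cdot\rangle$ denote the average over orderings. Define

$$\lambda_j=\frac{\langle I(w_j;O\mid w_{>j})\rangle}{Tb},\qquad U(j)=\frac1{Tb}\sum_{t=1}^{T+W}\big\langle\min\{t,T\}\,b-\nu_t(j)\big\rangle .$$

The function $U$ is nondecreasing. Since $\sum_{t=1}^{T+W}[\min\{t,T\}-(t-W)^+]=TW$, (15) gives

$$-o(1)\le U(j)\le\min\{W,\ j\mu(1+W/T)\}+o(1). \tag{19}$$

The $i$ terms on the left of (18) have the same average. Hence

$$i\lambda_j\ge1-U(j)+U(i)-o(1),\qquad 1\le i\le j\le K. \tag{20}$$

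By the chain rule and $I(w;O)\le(T+W)nN\Lambda$,

$$\sum_{j=1}^K\lambda_j\le(1+W/T)\,Nc+o(1). \tag{21}$$

Take $i=1$ in (20), and use (19), (21), and $\lambda_j\ge0$. Letting $P\to\infty$ and then $T\to\infty$ proves (7).

For (6), take $i=\lceil j/a\rceil$ in (20), divide by $i$, and sum over $j$. The constant terms contribute

$$\sum_{j=1}^K\frac1{\lceil j/a\rceil}\ge\sum_{j=1}^K\frac a{j+a-1}\ge a\ln\frac Ka .$$

An increment $U(s+1)-U(s)$ occurs only for $s<j\le as$. Its total weight is at most $\sum_{s<j\le as}a/j\le a\ln a$. The increments are nonnegative and sum to at most $W+o(1)$. Thus, for every $T$,

$$(1+W/T)\,Nc\ge a\big[\ln K-(W+1)\ln a\big]. \tag{22}$$

Letting $T\to\infty$ proves (6). ∎

### E. Proofs of Theorem 5.1 and Remark 4.1

Put $x=K^{1/r}\ge2$ and $z=\min\{K,1/\mu\}$.

*Upper bound.* If $r=1$ or $\mu<1/K$, then $\Phi\ge K$, and a single stage has cost $\lceil K/N\rceil\le1+\Phi/N$.

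Otherwise, set $y=\max\{x,2/\mu\}$ and $\ell_p=\lceil yx^{p-1}/N\rceil$ for $p<r$. Then $M_p\ge\max\{N,yx^{p-1}\}$ for $1\le p<r$, so

$$\sum_{p=1}^{r-1}\frac1{M_p}<\frac2y\le\mu .$$

Since $K\le yx^{r-1}$, the bound $\ell_p\le1+yx^{p-1}/N$ holds for all $p\le r$. Hence $\ell_p/M_{p-1}\le(x+1)/N$ for $p\ge2$, and Theorem 4.1 gives

$$c^*\le1+\frac{y+(r-1)(x+1)}N\le1+\frac{2\Phi}N .$$

*Lower bound.* If $r=W+1$, take $a=\lfloor x/2\rfloor$ in (6). Otherwise $r=\lfloor\log_2K\rfloor$, so $x<4$, and we take $a=1$. In both cases $a/x\in[1/4,1/2]$, and (6) reads

$$Nc^*\ge ra\ln\frac xa\ge\frac{\ln2}{2}\,rx\ge\frac{rx}3 . \tag{23}$$

The middle inequality holds because $\tau\ln(1/\tau)$ is concave and equals $(\ln2)/2$ at $\tau=1/4$ and $\tau=1/2$.

For $z>0$, (7) and the trapezoid inequality for convex functions give

$$Nc^*\ge\sum_{j\ge1}(1-j/z)^+\ge\frac{z-1}2 .$$

Together with $Nc^*\ge1$, this gives $Nc^*\ge z/3$, which is also true for $z=0$. Averaging with (23) yields $Nc^*\ge\Phi/6$. ∎

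*Proof of Remark 4.1.* Make all updates after round 1 public by including them in $O_0$. The inputs after round $W+1$ are then functions of the public history. The server can simulate those rounds itself, and so decode the first aggregate at the end of round $W+1$ with the same error probability. This is a protocol with $T=1$ and delay $W$. Applying (22) with $T=1$ and $a=\lfloor x/2\rfloor$ gives $(W+1)Nc\ge(W+1)x/3$, as claimed. ∎
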